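\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\rline}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of Local Stability for Secure Formation Control with Mixed Uniform-Logarithmic Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homomorphic encryption lets an untrusted server evaluate a formation control law, provided that the measurements are first rounded. Marcantoni, Jayawardhana, Perez Chaher and Bunte showed that the gradient law for single-integrator agents still stabilizes an infinitesimally and minimally rigid planar formation locally, if their mixed uniform-logarithmic quantizer (MULQ) keeps enough significant figures. In this paper, a shorter and self-contained proof of that result is given. All rounding errors are absorbed into a relative perturbation of the entries of the rigidity matrix, after which the Lyapunov estimate is one application of the Cauchy--Schwarz inequality. Under the same assumptions, the proof gives local exponential convergence, covers generalized solutions of the discontinuous closed loop, and bounds the required number of figures in terms of the condition number of the rigidity matrix.
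\end{abstract}

\section{Introduction}
\label{sec:intro}

A group of mobile agents can hand its control computations to an edge server, but it may not want the server to read its measurements. Fully homomorphic encryption (FHE) meets both needs, since the server can add and multiply data that it cannot decrypt. Exact schemes act on bounded integers, so a quantizer has to be placed in the feedback loop, and the stability of the loop has to be established anew.

For distance-based formation control, the local stability of the unquantized gradient law is classical \cite{krick}. Sun et al.\ \cite{sun} treat quantized distance errors with exact bearings, using a nonsmooth Lyapunov function. Encryption requires the relative positions to be quantized too. Perez Chaher et al.\ \cite{chaher} round the signals to a fixed number of significant figures and study the encrypted loop in simulation. Marcantoni et al.\ \cite{mjpb} call this rounding the mixed uniform-logarithmic quantizer (MULQ). Their main result states that, for single-integrator agents and an infinitesimally and minimally rigid planar formation, zero distance error is locally asymptotically stable once enough figures are kept. Their proof, which is the only one known to us, expands the Lyapunov derivative into three quadratic forms. It then separates the two sources of quantization error and estimates them with a sector bound lemma and the spectrum of the graph.

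In this paper, we prove the same result without those steps. The control law only involves products of a relative position coordinate and a distance error. We charge the whole rounding error of each product to the coordinate, which is an entry of the rigidity matrix up to sign. The quantized law is then the exact law with a slightly perturbed matrix, and the Lyapunov estimate takes one line. The only outside result needed, beyond elementary analysis, is the existence theorem for differential inclusions.

The tools are standard in other fields. Moving rounding errors into the entries of a matrix is Wilkinson's backward error analysis \cite[Ch.~2--3]{higham}, and a quantizer is treated as an uncertain gain in \cite{fu}. The tolerance of gradient descent to relative errors is well known in optimization \cite{polyakbook,deklerk}, also for errors caused by a short mantissa \cite{vernimmen}. Confining a descent trajectory by bounding its length goes back to {\L}ojasiewicz and to Polyak \cite{polyak63}. Our contribution is to combine these ideas into a short proof for the loop of \cite{mjpb}.

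The paper is arranged as follows. Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:mulq} proves the one property of the MULQ that we need. The stability result and its proof are in Section~\ref{sec:main}. Section~\ref{sec:examples} works out two examples and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Formation graph and infinitesimal rigidity}

We use the model of \cite{mjpb}. There are $n\geq2$ agents in the plane, with positions $p=\col(p_1,\ldots,p_n)\in\rline^{2n}$ and dynamics
\begin{equation}
\label{eq:plant}
\dot p=u .
\end{equation}
They are the vertices of an undirected graph $\mathbb G=(\mathcal V,\mathcal E)$ with arbitrarily oriented edges and incidence matrix $B=(b_{ik})$. Write $\bar B=B\otimes I_2$. The $k$-th edge $(i,j)$ has a desired length $d_k$, a relative position $z_k=p_i-p_j$ and an error
\begin{equation}
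\label{eq:error}
e_k=\|z_k\|^2-d_k^2 .
\end{equation}
The stacked vectors are $d$, $z=\bar B^Tp$ and $e$. The set of desired configurations $\mathcal D=\{p:e=0\}$ is assumed nonempty.

The \emph{rigidity matrix} is $R=R(z)=D_z^T\bar B^T$, where $D_z$ is block diagonal with blocks $z_k$. Its $k$-th row holds $z_k^T$ in the columns of agent $i$, $-z_k^T$ in those of agent $j$, and zeros elsewhere. Hence $\dot e=2R\dot p$, and the Frobenius norm is $\|R\|_F=\sqrt2\,\|z\|$. The unquantized gradient law is $u=-R^Te$.

The framework $(\mathbb G,p)$ is \emph{infinitesimally and minimally rigid} if $\operatorname{rank}R=|\mathcal E|=2n-3$. The rows of $R$ are then independent, so the continuous function
\begin{equation*}
s=s(z):=\min_{\|v\|=1}\|R(z)^Tv\|
\end{equation*}
is positive there. At such a configuration we define the condition number $\kappa(p):=\|R\|_F/s$.

\subsection{Solutions under discontinuous feedback}

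Quantization makes the feedback $u(p)$ discontinuous. By a \emph{solution} of \eqref{eq:plant} we mean a maximal Krasovskii solution, that is, a non-extendable, locally absolutely continuous curve which satisfies, for almost all $t$,
\begin{equation}
\label{eq:kras}
\dot p\in\bigcap_{r>0}\overline{\operatorname{co}}\,\{u(p'):\|p'-p\|<r\},
\end{equation}
where $\overline{\operatorname{co}}$ is the closed convex hull. Classical, Carath\'eodory and Filippov solutions all satisfy \eqref{eq:kras}. If $u$ is locally bounded, then a solution starts from every point, and every bounded solution is defined for all $t\geq0$ \cite[\S7]{filippov}.

\section{Mixed Uniform-Logarithmic Quantizer}
\label{sec:mulq}

For an integer $\sigma\geq1$, the MULQ of \cite{mjpb} is
\begin{equation*}
Q(x)=\frac{\lceil S(x)x\rfloor}{S(x)},\qquad
S(x)=10^{\sigma-1-\lfloor\log_{10}|x|\rfloor}
\end{equation*}
for $x\neq0$, where $\lceil\cdot\rfloor$ rounds to the nearest integer, with ties away from zero. We set $Q(0)=0$ and let $Q$ act on vectors entry by entry. Thus $Q$ is decimal floating-point rounding to $\sigma$ figures, and the next lemma is the usual error bound for it \cite[Ch.~2]{higham}. Put
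\begin{equation*}
\varepsilon:=5\cdot10^{-\sigma},\qquad \eta:=2\varepsilon+\varepsilon^2 ,
\end{equation*}
so that $\eta\to0$ as $\sigma\to\infty$.

\begin{lemma}
\label{lem:product}
For all $x,y\in\rline$ there is $\theta\in[-\eta,\eta]$ such that $Q(x)Q(y)=(1+\theta)xy$.
\end{lemma}

\begin{proof}
If $xy=0$, take $\theta=0$. Otherwise $|S(x)x|\geq10^{\sigma-1}$ and rounding moves $S(x)x$ by at most $\frac12$, so $Q(x)/x$ is within $\varepsilon$ of $1$. The same holds for $Q(y)/y$, so the product of the two ratios is within $\eta$ of $1$.
\end{proof}

\section{Distance-based Secure Formation Control}
\label{sec:main}

\subsection{The control law obtained from MULQ and FHE}

In the scheme of \cite{mjpb}, the digits of $Q(z_k)$ and $Q(e_k)$ are encrypted and the server multiplies them. The agents decrypt, rescale and add the products. The encryption parameters are chosen so that decryption is exact, and the applied input is $u=-\bar BD_{Q(z)}Q(e)$, that is,
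\begin{equation}
\label{eq:law}
u_i=-\sum_{k}b_{ik}\,Q(z_k)\,Q(e_k),\qquad i=1,\ldots,n .
\end{equation}
This feedback is locally bounded. The stability result of \cite{mjpb} is a statement about \eqref{eq:plant} and \eqref{eq:law}, so encryption plays no further role.

\subsection{Stability analysis of the closed-loop system}

The following proposition contains the one in \cite[Sec.~IV]{mjpb}. A vector $d$ can have non-congruent realizations, so the rigidity assumption may refer to all of them or to a chosen one. We cover both readings.

\begin{proposition}
\label{prop:main}
Consider the agents \eqref{eq:plant} with the control law \eqref{eq:law}. Assume that $(\mathbb G,p^*)$ is infinitesimally and minimally rigid
\begin{itemize}
\item[(a)] for every $p^*\in\mathcal D$, or
\item[(b)] for one given $p^*\in\mathcal D$.
\end{itemize}
Then every sufficiently large $\sigma$ satisfies
\begin{equation}
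\label{eq:cond}
\eta\,\kappa(p^*)<1\quad\text{for all these }p^* .
\end{equation}
Whenever \eqref{eq:cond} holds, $e=0$ is locally exponentially stable in the following sense. There are $\gamma,\delta>0$ such that every solution with $\|e(0)\|<\delta$ in case (a), or with $p(0)$ within $\delta$ of a congruent copy of $p^*$ in case (b), exists for all $t\geq0$, converges to a point of $\mathcal D$, and satisfies
\begin{equation}
\label{eq:decay}
\|e(t)\|\leq\exp(-2\gamma t)\,\|e(0)\| .
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:product} to each scalar product $Q(z_{k,j})Q(e_k)$, $j=1,2$, in \eqref{eq:law}. This gives $u=-(R+\Delta)^Te$, where each entry of $\Delta$ is the corresponding entry of $R$ times a number in $[-\eta,\eta]$. With $g:=R^Te$, it follows that
\begin{equation}
\label{eq:ball}
\|u+g\|\leq\eta\|R\|_F\|e\| .
\end{equation}
So $u$ lies in a closed ball whose center and radius are continuous in $p$, and by \eqref{eq:kras} $\dot p$ lies in the same ball.

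Let $\mu:=s\,(s-\eta\|R\|_F)$. This is a continuous function of $z$, and \eqref{eq:cond} says that it is positive at $p^*$. Wherever $\mu>0$, the Cauchy--Schwarz inequality and $\|g\|\geq s\|e\|$ give, for $V=\frac14\|e\|^2$ and almost all $t$,
\begin{equation}
\label{eq:key}
\dot V=g^T\dot p\leq-\|g\|\big(\|g\|-\eta\|R\|_F\|e\|\big)\leq-\mu\|e\|^2 .
\end{equation}
Hence \eqref{eq:decay} holds for as long as $p$ stays in a set $\Omega$ on which $\mu\geq\gamma>0$ and $\|R\|_F\leq M$. During that time $\|\dot p\|\leq(1+\eta)M\|e\|$, so the path has length at most $C\|e(0)\|$, where $C=(1+\eta)M/(2\gamma)$. A solution that never leaves $\Omega$ therefore exists for all $t\geq0$ and converges to a point of $\mathcal D$. It remains to choose $\Omega$.

(a) By \eqref{eq:error}, the sets $K_\delta=\{z\in\operatorname{im}\bar B^T:\|e\|\leq\delta\}$ are compact. Thus $\kappa$ is bounded on $\mathcal D$, which gives \eqref{eq:cond} for large $\sigma$. Under \eqref{eq:cond} we have $\mu>0$ on $K_0=\bigcap_{\delta>0}K_\delta$, so $\mu$ has a positive minimum on some $K_\delta$ with $\delta>0$. Take $\Omega=\{p:\|e\|\leq\delta\}$. By \eqref{eq:decay}, a solution with $\|e(0)\|<\delta$ never reaches $\|e\|=\delta$.

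(b) Here \eqref{eq:cond} holds for large $\sigma$ because $\eta\to0$. Take for $\Omega$ a closed ball around $p^*$, of radius $r$, on which $\mu>0$. For $p(0)$ close to $p^*$ we have $\|p(0)-p^*\|+C\|e(0)\|<r$, so the path is too short to reach the boundary. The same constants serve for every congruent copy of $p^*$, since isometries of the plane preserve $e$, $s$ and $\|R\|_F$.
\end{proof}

The quantitative conclusion of \cite{mjpb} is retained as well. The proof there uses the same $V$ and ends with $\dot V\leq-(\lambda_{\min}-\lambda_{\max}c\,\eta)\|e\|^2$ on a set $\|e\|<\delta$ where $s^2\geq\lambda_{\min}$ and $\|z\|^2\leq c$. Here $\lambda_{\max}$ is the largest eigenvalue of $\bar B^T\bar B$. It is at least $2$, the value of the diagonal entries. Since $s\leq\|R\|_F$, on that set
\begin{equation}
\label{eq:compare}
\mu\geq s^2-2\eta\|z\|^2\geq\lambda_{\min}-\lambda_{\max}c\,\eta .
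\end{equation}
So whenever the right-hand side is positive, \eqref{eq:key} gives at least the same rate, on the same set and with the same $\sigma$.

\section{Numerical Examples}
\label{sec:examples}

The two examples below are computed by hand. They illustrate \eqref{eq:cond} and are not needed for the proof.

\emph{A square.} Take the unit square with one diagonal, which is simulated in \cite{mjpb} with $\sigma=4$. Listing the diagonal last and writing $\mathbf 1\in\rline^4$ for the vector of ones, we have
\begin{equation*}
RR^T=\begin{bmatrix}2I_4&\mathbf 1\\ \mathbf 1^T&4\end{bmatrix},
\end{equation*}
with eigenvalues $2,2,2$ and $3\pm\sqrt5$. Thus $\kappa^2=12/(3-\sqrt5)<16$. For $\sigma=2$ we have $\eta=0.1025$, so two figures suffice by case (b). In comparison, $\lambda_{\max}=4$, $c\geq6$ and $\lambda_{\min}\leq3-\sqrt5$, so the right-hand side of \eqref{eq:compare} can only be positive if $\sigma\geq3$.

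\emph{A thin triangle.} No single $\sigma$ works for all formations. Given $\sigma\geq1$, put $h=4\cdot10^{-\sigma}$ and take
\begin{equation*}
p_1^*=(0,0),\qquad p_2^*=(2,2+h),\qquad p_3^*=(4,4),
\end{equation*}
with edges $(2,1)$, $(3,2)$, $(3,1)$. The area is $2h$ and the longest side is $4\sqrt2$, so every altitude is at least $h/\sqrt2$. At the vertex shared by edges $k$ and $l$, the block of $R^Tv$ is $\pm v_kz_k\pm v_lz_l$. Its component normal to $z_l$ has size at least $|v_k|h/\sqrt2$. Assigning to each edge a different endpoint and summing squares gives $s\geq h/\sqrt2$. As $\|d\|^2=48+2h^2<49$, we get $\kappa(p^*)<14/h=3.5\cdot10^\sigma$. With $\sigma+2$ figures we have $\eta<0.15\cdot10^{-\sigma}$, and \eqref{eq:cond} holds.

With $\sigma$ figures, however, all $p$ near $p^*$ have $Q(z_1)=Q(z_2)=(2,2)$ and $Q(z_3)=(4,4)$. The map $p\mapsto e$ has the surjective derivative $2R$ at $p^*$. Hence every neighborhood of $p^*$ contains a configuration with $e=10^{-N}\col(2,2,-1)$ for some large integer $N$. There $Q(e)=e$, and \eqref{eq:law} gives $u=0$. These are equilibria with $e\neq0$, so $e=0$ is not asymptotically stable.

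For this family, \eqref{eq:cond} is thus met with two figures more than a precision that fails. Moreover, $Q(e)=e$ holds at these equilibria however many figures are kept for $e$. The case $\sigma=1$ therefore shows that one figure for the relative positions, as suggested in a remark after the proof in \cite{mjpb}, is not enough for every formation. This does not affect the proposition of \cite{mjpb}.

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof of the local stability result of \cite{mjpb} for infinitesimally and minimally rigid planar formations of single-integrator agents. The MULQ acts on the gradient law as a relative perturbation, of size at most $\eta$, of the entries of the rigidity matrix. The standard Lyapunov function then decays exponentially near the desired shape as soon as $\eta\kappa<1$. The quantizer enters the proof only through Lemma~\ref{lem:product}, so the argument applies to any quantizer with relative error at most $\varepsilon$.

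\begin{thebibliography}{99}

\bibitem{krick}
L.~Krick, M.~E. Broucke, and B.~A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' \emph{Int. J. Control}, vol.~82, no.~3, pp.~423--439, 2009.

\bibitem{sun}
Z.~Sun, H.~Garcia de Marina, B.~D.~O. Anderson, and M.~Cao, ``Quantization effects and convergence properties of rigid formation control systems with quantized distance measurements,'' arXiv:1808.04161, 2018.

\bibitem{chaher}
M.~Perez Chaher, B.~Jayawardhana, and J.~Kim, ``Homomorphic encryption-enabled distance-based distributed formation control with distance mismatch estimators,'' arXiv:2104.07684, 2021.

\bibitem{mjpb}
M.~Marcantoni, B.~Jayawardhana, M.~Perez Chaher, and K.~Bunte, ``Secure formation control via edge computing enabled by fully homomorphic encryption and mixed uniform-logarithmic quantization,'' \emph{IEEE Control Syst. Lett.}, vol.~7, pp.~395--400, 2023. We refer to the version arXiv:2204.06349.

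\bibitem{higham}
N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd~ed. SIAM, 2002.

\bibitem{fu}
M.~Fu and L.~Xie, ``The sector bound approach to quantized feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~11, pp.~1698--1711, 2005.

\bibitem{polyakbook}
B.~T. Polyak, \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem{deklerk}
E.~de Klerk, F.~Glineur, and A.~B. Taylor, ``On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions,'' arXiv:1606.09365, 2016.

\bibitem{vernimmen}
P.~Vernimmen and F.~Glineur, ``Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization,'' arXiv:2506.09730, 2025.

\bibitem{polyak63}
B.~T. Polyak, ``Gradient methods for the minimisation of functionals,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~3, no.~4, pp.~864--878, 1963.

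\bibitem{filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\end{thebibliography}

\end{document}
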